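# EXACT SIMULATION OF DIFFUSIONS WITHOUT STOCHASTIC CALCULUS

Claude

*Autonomous unpublished manuscript*

We give an elementary proof that the Exact Algorithm of Beskos and Roberts samples from the law of a diffusion. Their theorem on the acceptance event is read off from the parity of one integer. The density of the diffusion comes from repeating a one-dimensional substitution in a Gaussian integral. No stochastic integral or martingale is used.

**1. Introduction.** Few stochastic differential equations have a known transition law, and most are simulated with a discretization error. Beskos and Roberts [2] showed that this error can be avoided for a class of equations

$$
dX_t=\alpha(X_t)\,dt+dB_t,\qquad 0\le t\le T,\quad X_0=0, \tag{1}
$$

where $B$ is a scalar Brownian motion. Their Exact Algorithm proposes a Brownian path with a biased endpoint and accepts or rejects it after inspecting finitely many points. Theorem 1 of [2] constructs the acceptance event and computes its probability. A change of measure then shows that accepted paths solve (1). We prove both the theorem and this conclusion from first principles.

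The acceptance step has been simplified before. In [1] it is replaced by the event that a Poisson process has no point below a graph. That gives a different algorithm and does not prove the original theorem. In [7] an equivalent coin is obtained from two monotone sequences of random bounds and a general lemma about such sequences. We keep the events of [2] and identify each of them explicitly, so that neither approximating bounds nor a Poisson process is needed. The underlying parity idea is von Neumann's [9]; see also [6] and Section 5.1 of [4]. Its kinship with the algorithm was already noted in [2], and our gain at this step is only one of economy.

The more substantial simplification is in the change of measure. Every justification of the algorithm known to us, including [1, 2, 7], relies on Girsanov's theorem to introduce a stochastic integral and on Itô's formula to remove it. These results are quick to quote, but they carry most of the argument. Moreover, $\alpha'$ is not assumed continuous, so the classical form of Itô's formula does not suffice. We replace both results by a substitution and dominated convergence. The proof also shows that Novikov's condition, the existence and uniqueness assumption and the endpoint integrability condition of [2] are redundant.

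Transforming Wiener integrals through polygons and Jacobians goes back to Cameron and Martin [3], and the interpretation of $\alpha'/2$ as a Jacobian is familiar in physics (see, for instance, [5]). What makes the calculation short here is averaging the drift along each edge of the polygon. We borrow this device from the discrete gradient methods of numerical analysis [8].

Section 2 recalls rejection sampling. Section 3 states the results and explains the arguments, Section 4 bounds the cost and Section 5 concludes. The longer proofs are collected in the Appendix.

**2. The rejection principle.** We need only the following standard fact.

PROPOSITION 1 (First accepted trial). *Let $(Y_j,I_j)_{j\ge1}$ be i.i.d., with $I_j\in\{0,1\}$ and $\varepsilon=\mathbb P[I_1=1]>0$. The first index $J$ with $I_J=1$ is a.s. finite, and $Y_J$ has the law of $Y_1$ given $I_1=1$.*

PROOF. Sum $\mathbb P[J=j,\,Y_j\in D]=(1-\varepsilon)^{j-1}\,\mathbb P[Y_1\in D,\,I_1=1]$ over $j$. □

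**3. Exactness of the algorithm.** Let $C$ be the space of continuous $\omega:[0,T]\to\mathbf R$ with $\omega(0)=0$, under the uniform norm, and let $\mathbb W$ be Wiener measure on $C$. Our only assumptions on the drift are the following, which are Conditions 1 and 3 of [2].

CONDITION 1. *The derivative $\alpha'$ exists at every point of $\mathbf R$.*

CONDITION 2. *The function $\psi=(\alpha^2+\alpha')/2$ takes values in a bounded interval $[k_1,k_2]$.*

The usual blow-up argument for Riccati equations shows that $\alpha^2$ and $\alpha'$ cannot be large and cancel.

PROPOSITION 2 (Bounded drift). *Under Conditions 1 and 2, there is $L<\infty$ such that $|\alpha|\le L$ and $|\alpha'|\le L$.*

3.1. *The density of the diffusion.* Equation (1) says that $\Phi(X)=B$, where

$$
\Phi(\omega)(t)=\omega(t)-\int_0^t\alpha(\omega(s))\,ds .
$$

Since $\alpha$ is Lipschitz, Picard's theorem for ordinary integral equations applies: for every $w\in C$, the equation $\Phi(\omega)=w$ has exactly one solution, which depends continuously on $w$. Thus $\Phi$ is a homeomorphism of $C$, and (1) has the unique solution $X=\Phi^{-1}(B)$. Let $\mathbb Q$ be its law, and put $A(u)=\int_0^u\alpha(y)\,dy$.

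PROPOSITION 3 (Density). *Under Conditions 1 and 2, for every $T>0$,*

$$
\frac{d\mathbb Q}{d\mathbb W}(\omega)=G(\omega):=\exp\Big\{A(\omega(T))-\int_0^T\psi(\omega(t))\,dt\Big\}.
$$

The idea can be seen on a single edge. If a path moves linearly from $x$ to $y$ in time $\delta$, its image under $\Phi$ moves by $z=y-x-\delta a$, where $a$ is the mean of $\alpha$ between $x$ and $y$. Since $(y-x)a=A(y)-A(x)$,

$$
-\frac{z^2}{2\delta}=-\frac{(y-x)^2}{2\delta}+A(y)-A(x)-\frac{\delta a^2}{2}. \tag{2}
$$

Along a polygon the cross terms telescope exactly, so no stochastic integral arises. The last term of (2) supplies $\alpha^2/2$, and the factor $dz/dy$ supplies $\alpha'/2$.

From now on take $T(k_2-k_1)\le1$, as in [2], and set

$$
\phi=\psi-k_1\in[0,1/T],\qquad H(\omega)=\int_0^T\phi(\omega(t))\,dt\in[0,1].
$$

Since $|A(u)|\le L|u|$, the constant $m=\mathbb E[e^{A(B_T)}]$ is finite. Define the proposal law by $d\mathbb Z=m^{-1}e^{A(\omega(T))}\,d\mathbb W$. Only the endpoint is reweighted. Under $\mathbb Z$ it has density $h(u)\propto\exp\{A(u)-u^2/(2T)\}$, and given the endpoint the path is a Brownian bridge. This is the biased Brownian motion of [2]. Proposition 3 now reads

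$$
e^{-H}\,d\mathbb Z=\varepsilon\,d\mathbb Q,\qquad \varepsilon=e^{k_1T}/m. \tag{3}
$$

3.2. *The acceptance event.* By (3), a proposal should be kept with probability $e^{-H}$. The following statement, which is Theorem 1 of [2], provides such an event.

THEOREM 1. *Take independent random elements $\omega\sim\mathbb Z$, $U\sim\mathrm{Unif}(0,1)$ and $(V_i,W_i)\sim\mathrm{Unif}[(0,T)\times(0,1/T)]$, $i\ge1$, on a probability space $\Omega$. Put $\Gamma_0=\Omega$ and*

$$
\Gamma_n=\{U\le 1/n!\ \text{ and }\ W_i\le\phi(\omega(V_i))\text{ for all }i\le n\},\qquad n\ge1.
$$

*For $n\ge0$ put*

$$
E_{2n+1}=\bigcup_{k=0}^n(\Gamma_{2k}\setminus\Gamma_{2k+1}),\qquad E_{2n+2}=E_{2n+1}\cup\Gamma_{2n+2}.
$$

(i) *The events $E_{2n+1}$ increase, the events $E_{2n+2}$ decrease, and each of the former is contained in each of the latter. The set $\bigcap_nE_{2n+2}\setminus\bigcup_nE_{2n+1}$ has probability zero.*

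(ii) *The indicator $I$ of $\bigcup_nE_{2n+1}$ satisfies $\mathbb P[I=1\mid\omega]=e^{-H(\omega)}$.*

The proof shows that $I=1$ exactly when

$$
N=\min\{n\ge1:\Gamma_n\text{ does not occur}\}
$$

is odd. In these terms the algorithm of [2] is as follows.

EXACT ALGORITHM

1. PUT $\omega(0)=0$. GENERATE $\omega(T)\sim h$ AND $U$.
2. FOR $n=1,2,\ldots$, GENERATE $(V_n,W_n)$, AND THEN $\omega(V_n)$ FROM THE BROWNIAN BRIDGE BETWEEN ITS TWO REVEALED NEIGHBORS. STOP AS SOON AS $W_n>\phi(\omega(V_n))$ OR $U>1/n!$.
3. IF THE LAST $n$ IS ODD, RETURN THE REVEALED POINTS. OTHERWISE START AFRESH.

3.3. *From the skeleton to the path.* Call the returned set of points, endpoints included, the skeleton. The next statement contains both the exactness of the algorithm and the factorization of $\mathbb Q$ given in [2].

THEOREM 2. *Under Conditions 1 and 2, with $T(k_2-k_1)\le1$, the algorithm terminates almost surely. Joining consecutive points of its skeleton by independent Brownian bridges gives a path with law $\mathbb Q$.*

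**4. Cost of the algorithm.** The same description gives the cost bounds of [2].

PROPOSITION 4. *A trial succeeds with probability at least $e^{-1}$ and uses on average at most $e$ points $(V_i,W_i)$. The whole algorithm uses on average at most $e^2$ points.*

PROOF. Since $H\le1$, the success probability is $\varepsilon=\mathbb E[e^{-H(\omega)}]\ge e^{-1}$. By (5) below, $\mathbb E[N\mid\omega]=\sum_{n\ge0}\mathbb P[\Gamma_n\mid\omega]=e^{H(\omega)}\le e$. Whether trial $j$ is run depends only on earlier trials, so the expected total is $\sum_{j\ge1}(1-\varepsilon)^{j-1}\mathbb E[N]\le e^2$. □

**5. Concluding remarks.** The drift $\alpha(x+\cdot)$ satisfies Conditions 1 and 2 with the same constants as $\alpha$. Any starting point $x$ is therefore allowed, and longer time intervals are covered by concatenating runs. Proposition 3 places no restriction on $T$, so under these conditions it also removes stochastic calculus from the justification of the Poisson algorithm of [1]. The method depends on the noise in (1) being additive, which is what makes the equation an ordinary integral equation for each path.

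## APPENDIX

PROOF OF THEOREM 1. The events $\Gamma_n$ decrease, and their intersection is empty because $U>0$. Hence $N$ is finite, $\Gamma_n=\{N>n\}$ and $\Gamma_{2k}\setminus\Gamma_{2k+1}=\{N=2k+1\}$. With $E=\{N\text{ is odd}\}$, this gives

$$
E_{2n+1}=E\setminus\Gamma_{2n+1},\qquad E_{2n+2}=E\cup\Gamma_{2n+2},\qquad \mathbf 1_E=\sum_{n\ge0}(-1)^n\mathbf 1_{\Gamma_n}. \tag{4}
$$

The first two identities show that $E_{2n+1}\uparrow E$ and $E_{2n+2}\downarrow E$, which proves (i).

The rectangle $(0,T)\times(0,1/T)$ has area $1$, and the part below the graph of $\phi\circ\omega$ has area $H(\omega)$. By independence,

$$
\mathbb P[\Gamma_n\mid\omega]=H(\omega)^n/n!. \tag{5}
$$

These terms are summable, so we may take conditional expectations term by term in the last identity of (4). This proves (ii). □

PROOF OF PROPOSITION 2. Choose $K>0$ with $K^2\ge4k_2$. Wherever $\alpha>K$ we have $\alpha'\le2k_2-\alpha^2<-\alpha^2/2$, and hence $\alpha'<0$ and $(1/\alpha)'>1/2$.

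Suppose $\alpha(u)>K$. Then $\alpha>K$ on all of $(-\infty,u]$. Otherwise there would be a last $w<u$ with $\alpha(w)=K$, and $\alpha$ would decrease on $[w,u]$, which is absurd. So $1/\alpha$ is positive on $(-\infty,u]$ and has slope greater than $1/2$ there, which is impossible. Thus $\alpha\le K$.

The function $u\mapsto-\alpha(-u)$ satisfies the same conditions, so $\alpha\ge-K$. Finally, $\alpha'=2\psi-\alpha^2$ is bounded. □

PROOF OF PROPOSITION 3. It suffices to show that, for bounded continuous $F:C\to\mathbf R$,

$$
\mathbb E[F(B)]=\mathbb E[F(\Phi(B))\,G(B)]. \tag{6}
$$

Indeed, taking $F=f\circ\Phi^{-1}$ then gives $\mathbb E[f(X)]=\mathbb E[f(B)G(B)]$ for every bounded continuous $f$.

*The substitution.* Let $\delta=T/n$, with $n$ so large that $\delta L\le1$, and let $g$ be the $\mathcal N(0,\delta)$ density. Put

$$
a(x,y)=\int_0^1\alpha(x+s(y-x))\,ds .
$$

This is $L/2$-Lipschitz in $y$. For $y\ne x$ it equals $(A(y)-A(x))/(y-x)$, so it has the continuous partial derivative

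$$
b(x,y):=\partial_ya(x,y)=\frac{\alpha(y)-a(x,y)}{y-x},\qquad |b|\le L/2. \tag{7}
$$

For fixed $x$, the map $y\mapsto z=y-x-\delta a(x,y)$ is therefore an increasing bijection of $\mathbf R$, with slope $1-\delta b\in[1/2,3/2]$ at every $y\ne x$. By (2),

$$
g(z)\,dz=e^{A(y)-A(x)}\,e^{-\delta a^2/2}\,(1-\delta b)\,g(y-x)\,dy. \tag{8}
$$

Let $\Pi_n$ denote linear interpolation on the grid $0,\delta,\ldots,T$. Write $\mathbb E[F(\Pi_nB)]$ as an integral over the increments $z_1,\ldots,z_n$ against $\prod_jg(z_j)\,dz_j$. Starting from $x_0=0$, substitute $z_j=x_j-x_{j-1}-\delta a(x_{j-1},x_j)$ for $j=1,\ldots,n$ in turn. If $\omega$ is the polygon with vertices $(j\delta,x_j)$, then the $z_j$ are exactly the grid increments of $\Phi(\omega)$. Multiplying the identities (8) gives

$$
\mathbb E[F(\Pi_nB)]=\mathbb E\big[F(\Pi_n\Phi(\Pi_nB))\,G_n\big],\qquad G_n=e^{A(B_T)}\prod_{j=1}^ne^{-\delta a_j^2/2}(1-\delta b_j), \tag{9}
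$$

where $a_j$ and $b_j$ are the values of $a$ and $b$ at $(B_{(j-1)\delta},B_{j\delta})$.

*The limit.* Uniform continuity of the path gives $\Pi_nB\to B$ in $C$. Since $\Phi$ is continuous and $\Pi_n$ does not increase distances, also $\Pi_n\Phi(\Pi_nB)\to\Phi(B)$. Moreover, $0\le G_n\le e^{L|B_T|+LT/2}$, which is integrable. By dominated convergence, (9) yields (6) once we show that $G_n\to G(B)$ in probability.

Put $\psi_n(t)=a_j^2/2+b_j$ for $(j-1)\delta<t\le j\delta$. Since $|\log(1-s)+s|\le s^2$ for $|s|\le1/2$,

$$
|\log G_n-\log G(B)|\le\int_0^T|\psi_n(t)-\psi(B_t)|\,dt+TL^2\delta/4 .
$$

The integrand is uniformly bounded. The right-hand side thus tends to $0$ in mean, provided that $\psi_n(t)\to\psi(B_t)$ in probability for each $t\in(0,T]$.

Fix such a $t$, and let $x,y$ be the values of $B$ at the left and right ends of its grid cell. Put $r=|x-B_t|+|y-B_t|$. By continuity, $r\to0$ and $a(x,y)\to\alpha(B_t)$. By Condition 1, between $x$ and $y$ the function $\alpha$ differs from its tangent at $B_t$ by at most $\eta_nr$, where $\eta_n\to0$ almost surely. The quotient in (7) is linear in $\alpha$, and for an affine function it equals half the slope. Hence

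$$
\big|b(x,y)-\tfrac12\alpha'(B_t)\big|\le2\eta_n\,\frac{r}{|y-x|}.
$$

The last ratio is bounded in probability, because $r/\sqrt\delta$ has mean at most $2$ and $(y-x)/\sqrt\delta$ is standard normal. So $b(x,y)\to\alpha'(B_t)/2$ in probability, and therefore $\psi_n(t)\to\psi(B_t)$ in probability. □

PROOF OF THEOREM 2. Consider one trial, with the whole path $\omega\sim\mathbb Z$ defined as in Theorem 1. By that theorem and (3), for Borel $D\subseteq C$,

$$
\mathbb P[\omega\in D,\ I=1]=\int_De^{-H}\,d\mathbb Z=\varepsilon\,\mathbb Q(D).
$$

So the trial succeeds with probability $\varepsilon>0$, and given success, $\omega$ has law $\mathbb Q$.

Given its values at finitely many fixed times including $0$ and $T$, Brownian motion consists of independent bridges between those values. The same holds under $\mathbb Z$, whose density depends only on $\omega(T)$. Fix $n\ge0$ and condition on $U$, on all the $(V_i,W_i)$ and on $\omega(T),\omega(V_1),\ldots,\omega(V_n)$. Since $U$ and the $(V_i,W_i)$ are independent of $\omega$, the path then consists of independent bridges between the revealed points. In particular, step 2 of the algorithm draws each new value from its correct conditional law.

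The event $\{N=n\}$ is determined by the conditioning variables, so restricting to it leaves the law of the bridges unchanged. Summing over odd $n$ shows that, given success and the skeleton, $\omega$ consists of independent bridges through the skeleton. Filling in a successful skeleton therefore reproduces the law of $\omega$ given success, which is $\mathbb Q$. By Proposition 1 a first successful trial exists almost surely, and it has the law of one trial conditioned on success. □

## REFERENCES

[1] BESKOS, A., PAPASPILIOPOULOS, O. and ROBERTS, G. O. (2006). Retrospective exact simulation of diffusion sample paths with applications. *Bernoulli* **12** 1077–1098.

[2] BESKOS, A. and ROBERTS, G. O. (2005). Exact simulation of diffusions. *Ann. Appl. Probab.* **15** 2422–2444. arXiv:math/0602523.

[3] CAMERON, R. H. and MARTIN, W. T. (1949). The transformation of Wiener integrals by nonlinear transformations. *Trans. Amer. Math. Soc.* **66** 253–283.

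[4] CANONNE, C. L., KAMATH, G. and STEINKE, T. (2020). The discrete Gaussian for differential privacy. arXiv:2004.00010.

[5] CUGLIANDOLO, L. F. and LECOMTE, V. (2017). Rules of calculus in the path integral representation of white noise Langevin equations: the Onsager–Machlup approach. arXiv:1704.03501.

[6] FORSYTHE, G. E. (1972). Von Neumann's comparison method for random sampling from the normal and other distributions. *Math. Comp.* **26** 817–826.

[7] ŁATUSZYŃSKI, K., KOSMIDIS, I., PAPASPILIOPOULOS, O. and ROBERTS, G. O. (2011). Simulating events of unknown probabilities via reverse time martingales. *Random Structures Algorithms* **38** 441–452. arXiv:0907.4018.

[8] MCLACHLAN, R. I., QUISPEL, G. R. W. and ROBIDOUX, N. (1999). Geometric integration using discrete gradients. *Philos. Trans. Roy. Soc. London Ser. A* **357** 1021–1045.

[9] VON NEUMANN, J. (1951). Various techniques used in connection with random digits. In *Monte Carlo Method*. National Bureau of Standards Applied Mathematics Series **12** 36–38.
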